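# Regularization Reaches Exact Nash Equilibria at an Accelerated Linear Last-Iterate Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Follow-the-Regularized-Leader (RegFTRL) is known to converge linearly to a biased equilibrium, and without a rate to an exact one. We show that a different regularizer and reference update give linear last-iterate convergence to an exact Nash equilibrium. Consider a zero-sum normal-form game (NFG) or extensive-form game (EFG) with at most $d$ pure strategies per player and $\ell_1$ condition number $\kappa$. At every round $t$, the strategies being played have exploitability

$$O\Big(\min\Big\{\frac{\ln d}{t},\ \exp\Big(-\frac{c\,t}{\kappa\ln^2(e+\kappa)\,\ln d}\Big)\Big\}\Big).$$

The players do not communicate, they know neither $\kappa$ nor a horizon, and the equilibrium need not be unique. The result follows from a theorem on monotone games in non-Euclidean norms. We also identify the best possible dependence on $\kappa$ among smooth learning rules. Up to a constant factor, a nonincreasing exponent $\gamma(\kappa)$ is attainable for all $\kappa$ at once if and only if $\int^\infty\gamma(\kappa)\,d\kappa<\infty$.

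## 1 Introduction

Since fictitious play, the classical guarantees for self-play in zero-sum games have concerned time averages. The strategies actually played may keep cycling. Averages are awkward to maintain when policies are neural networks, so much recent work asks for *last-iterate convergence*.

The paper *Regularization is Enough for Last-Iterate Convergence in Zero-Sum Games* (below, "the RegFTRL paper") obtains it by penalizing deviations from a reference strategy. Its Theorems 2 and 3 state linear rates, but the limit is an equilibrium of the penalized game. Reducing the bias to $\epsilon$ makes the number of rounds polynomial in $1/\epsilon$. Its Theorem 4 removes the bias by moving the reference, but it solves every penalized game exactly and gives no rate.

This paper makes three contributions.

1. We give a reference update under which the equilibrium residual never increases from one epoch to the next, in any norm whose square is strongly convex. Epochs of all lengths can therefore be interleaved on a fixed timetable.
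2. We deduce that one algorithm has both a game-independent $O(\ln d/t)$ rate and a linear rate to an exact equilibrium, with nearly linear dependence on the condition number. This holds in NFGs and EFGs. The first rate also holds for nonlinear monotone games.
3. We prove a matching lower bound on the dependence on the condition number, for smooth learning rules.

### 1.1 Related Work

One line of work uses optimistic updates. Wei et al. (2021) prove that optimistic gradient descent-ascent (OGDA) needs $O(\kappa_2^2\ln(1/\epsilon))$ rounds in bilinear games on polytopes, where $\kappa_2$ is a Euclidean condition number. Optimistic multiplicative weights (OMWU) was recently shown to converge linearly without uniqueness (arXiv:2612.48891), but it has no game-independent last-iterate rate (Cai et al., 2024). Anchoring gives an $O(1/t)$ rate with Euclidean constants, which can grow polynomially in $d$ (Yoon & Ryu, 2021; Cai & Zheng, 2023). Cai et al. (2025) obtain $O(\ln d/t)$ by playing running averages of OMWU. Their reduction needs linear utilities and gives no linear rate.

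A second line uses regularization. Fixed penalties give linear convergence to a regularized equilibrium (Pérolat et al., 2021; Cen et al., 2021; Sokota et al., 2023). With a squared Euclidean penalty, resetting the reference gives $\tilde O(T^{-1/2})$ at a known horizon $T$ (Abe et al., 2024). Mixing the reference with the initial strategy improves this to $\tilde O(1/T)$ (Abe et al., 2025).

Centralized solvers achieve linear dependence on a Euclidean condition number by restarting (Gilpin et al., 2012; Applegate et al., 2023; Lu & Yang, 2024). They either know that number or test a progress measure involving both players. A player who sees only its own payoffs does not observe this measure.

To our knowledge, no earlier learning dynamics combine the $O(\ln d/t)$ rate with a linear rate, or attain $\tilde O(\kappa\ln d\,\ln(1/\epsilon))$ rounds for the $\ell_1$ condition number. Several ingredients are borrowed:

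- Anchoring is due to Halpern (1967), and our reference update is closest to that of Abe et al. (2025).
- The residual is known to be nonincreasing for exact resolvent steps in Banach spaces (Brezis et al., 1970) and for Euclidean extragradient (Cai et al., 2022).
- Replacing $\ell_1$ by a nearby $\ell_p$ norm goes back to Nemirovski & Yudin (1983). Our EFG norm smooths a norm of the type used by Fan et al. (2024).
- Interleaving run lengths follows Luby et al. (1993).
- Lower bounds through residual polynomials are classical; see Azizian et al. (2020).

## 2 Preliminaries

### 2.1 Extensive-Form Games

We consider finite two-player zero-sum EFGs with perfect recall and total payoff scaled to $[-1,1]$. Let $\mathcal V^i$ be the set of sequence-form vectors of player $i$'s pure strategies. Put $\Pi^i=\operatorname{conv}\mathcal V^i$ and $d=\max\{2,|\mathcal V^1|,|\mathcal V^2|\}$. Although $d$ may be exponentially large, $\ln|\mathcal V^i|\le\sum_I\ln|\mathcal A(I)|$, where $I$ ranges over player $i$'s information states.

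Player 1 receives $(\pi^1)^\top A\pi^2$, and $|v^\top Au|\le1$ for $v\in\mathcal V^1$, $u\in\mathcal V^2$. The payoff vectors are $Q^1(\pi)=A\pi^2$ and $Q^2(\pi)=-A^\top\pi^1$. In round $t$, player $i$ plays $\pi_t^i$ and observes only $Q^i(\pi_t)$.

The **exploitability** $\mathcal E(\pi)$ is the sum of the players' best-response gains. The set of Nash equilibria is $\Pi_*$.

### 2.2 Normal-Form Games and RegFTRL

In an NFG, $\mathcal V^i$ consists of the unit vectors and $\Pi^i$ is a simplex. For interior iterates, RegFTRL with regularizer $\psi$, penalty $g_\mu$, weight $\tau$ and learning rate $\eta$ has the mirror form

$$\pi^i_{t+1}=\arg\max_{p\in\Pi^i}\ \eta\langle p,\,Q^i(\pi_t)-\tau\nabla g_\mu^i(\pi^i_t)\rangle-D_\psi(p,\pi^i_t).$$

For $\psi=g^i_\mu$ and $\eta=1/\tau$, this maximizes $\langle p,Q^i(\pi_t)\rangle-\tau g^i_\mu(p)$. We use this update everywhere, including on the boundary.

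### 2.3 Other Notations

The general theorem allows any finite number of players. Each has a compact convex strategy set $\Pi^i$ in a finite-dimensional normed space. Each utility is continuous, and is concave in the player's own strategy with gradient $Q^i$.

On $\Pi=\prod_i\Pi^i$ we use $\|\pi\|^2=\sum_i\|\pi^i\|^2$, with dual norm $\|\cdot\|_*$ and diameter $D$. Let $h=\frac12\|\cdot\|_*^2$, and let $D_h(\xi,\zeta)=h(\xi)-h(\zeta)-\langle\xi-\zeta,\nabla h(\zeta)\rangle$.

The normal cone is $\mathcal N(\pi)=\{n:\langle n,p-\pi\rangle\le0\ \forall p\in\Pi\}$, and the **residual** is

$$r(\pi)=\min_{n\in\mathcal N(\pi)}\|n-Q(\pi)\|_*.$$

It vanishes exactly on the nonempty compact set $\Pi_*$. By concavity,

$$\mathcal E(\pi)\le\max_{p\in\Pi}\langle Q(\pi),p-\pi\rangle\le D\,r(\pi).\tag{1}$$

The letters $C,c$ denote positive absolute constants.

## 3 Accelerate the Learning Dynamics via Regularization

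This section states the results. The proofs are in Appendix A.

### 3.1 Last-Iterate Convergence in Monotone Games

**Assumption 1** (Game). *For all $\pi,\pi'\in\Pi$, we have $\langle Q(\pi)-Q(\pi'),\pi-\pi'\rangle\le0$ and $\|Q(\pi)-Q(\pi')\|_*\le L\|\pi-\pi'\|$, where $L>0$.*

**Assumption 2** (Norm). *The function $h$ is differentiable, and $D_h(\xi,\zeta)\le\frac\beta2\|\xi-\zeta\|_*^2$ for all $\xi,\zeta$, where $\beta\ge1$.*

A **rate profile** is a nonincreasing function $\gamma:(0,\infty)\to(0,\infty)$ with $\int_0^\infty\gamma\le1$. The default choice is

$$\gamma(\kappa)=\frac1{(e+\kappa)\ln^2(e+\kappa)}.$$

**Algorithm 1.** *Fix $\pi_0\in\Pi$, an integer period $N\ge2$ and a rate profile $\gamma$. Set $\tau=2\beta L$. In every round, each player updates*

$$\pi^i_{t+1}=\arg\max_{p\in\Pi^i}\ \langle p,Q^i(\pi_t)\rangle-\frac\tau2\|p-\mu^i\|^2.\tag{2}$$

*Rounds are grouped into epochs. An epoch of level $j\ge1$ stores its starting strategy as the anchor $\nu$ and runs $3\cdot2^j$ blocks of $N$ rounds. At the start of each block, the reference is set to*

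$$\mu\leftarrow(1-2^{-j})\,\pi_t+2^{-j}\nu.\tag{3}$$

*For each pair of integers $j\ge1$, $m\ge0$, there is one epoch of level $j$ with key*

$$2^j\Big(1+\frac m{w_j}\Big),\qquad w_j=\int_{2^j/(64\beta)}^{2^j/(32\beta)}\gamma(\kappa)\,d\kappa.$$

*Epochs run in increasing order of key, with ties broken by level.*

The timetable does not depend on the payoffs, so each player can follow it alone.

**Theorem 1.** *Under Assumptions 1 and 2, consider an epoch of level $j$ with anchor $\nu$ and final iterate $\nu^+$. Then:*

1. $r(\nu^+)\le r(\nu)$.
2. $r(\nu^+)\le\frac14r(\nu)+4\beta L\,2^{-j}\operatorname{dist}(\nu,\Pi_*)$.
3. *Every iterate of the epoch has residual at most $9r(\nu)$, and every step has length at most $8r(\nu)/\tau$.*

Part 1 loses no factor at all. Hence any number of epochs that are too short to make progress can be run without harm.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 has the following guarantees for every $t\ge1$.*

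***(Uniform rate)***

$$r(\pi_t)\le\frac{162N\,\big(r(\pi_0)+8\beta LD\big)}{t}.$$

***(Linear rate)*** *Suppose that, for some $\kappa\ge1$,*

$$L\operatorname{dist}(\pi,\Pi_*)\le\kappa\,r(\pi)\quad\text{for all }\pi\in\Pi.\tag{4}$$

*Then*

$$r(\pi_t)\le18\,r(\pi_0)\exp\Big(-\frac{\gamma(\kappa)\,t}{900N\beta}\Big),$$

*and $\pi_t$ converges to a single Nash equilibrium with the same exponent.*

**Remark 1.** In the Euclidean norm, $\beta=1$ and (4) is the metric subregularity condition of Wei et al. (2021). Their $O(\kappa^2\ln(1/\epsilon))$ rounds become $O(\kappa\ln^2(e+\kappa)\ln(1/\epsilon))$ for the same $\kappa$, still without knowledge of it.

**Remark 2.** Update (2) uses only the latest payoff vector and never extrapolates it. Like any periodically reset reference, it approximates a proximal step. For $N=2$ and the Euclidean norm, a block is an anchored extragradient step.

### 3.2 Last-Iterate Convergence in NFGs and EFGs

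Let $q=2\lceil\frac12\ln d\rceil$ and $q'=q/(q-1)$. On the span of $\mathcal V^i$, define

$$\|x\|=\min\Big\{\|\omega\|_{\ell_{q'}}:\sum_{v\in\mathcal V^i}\omega_vv=x\Big\},\qquad\text{so that}\qquad\|\xi\|_*=\Big(\sum_{v\in\mathcal V^i}\langle\xi,v\rangle^q\Big)^{1/q}.\tag{5}$$

Define $\|x\|_1$ in the same way with $\ell_1$ in place of $\ell_{q'}$. In an NFG these are the ordinary $\ell_{q'}$ and $\ell_1$ norms.

The **condition number** $\kappa_1$ is the least number $\ge1$ such that

$$\min_{\pi_*\in\Pi_*}\sum_i\|\pi^i-\pi_*^i\|_1\le\kappa_1\,\mathcal E(\pi)\quad\text{for all }\pi\in\Pi.$$

Write $\|Q\|_\infty=\max_i\max_{v\in\mathcal V^i}|\langle Q^i,v\rangle|$. For payoff vectors this is at most $1$.

**Theorem 3.** *Every NFG or EFG of Section 2 has $\kappa_1<\infty$. Given a rate profile $\gamma$, run Algorithm 1 with the norm (5), $\beta=q-1$, $L=e^2$ and the rescaled profile $\kappa\mapsto\gamma(\kappa/21)/21$. Then $\pi_t$ converges to an exact Nash equilibrium, and for every $t\ge1$,*

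$$\mathcal E(\pi_t)\le C\min\Big\{\frac{N\ln d}{t},\ \|Q(\pi_0)\|_\infty\exp\Big(-\frac{c\,\gamma(\kappa_1)\,t}{N\ln d}\Big)\Big\}.$$

With $N=2$ and the default profile, every iterate is an $\epsilon$-Nash equilibrium, for $\epsilon\le\frac12$, after

$$O\Big(\ln d\cdot\min\Big\{\frac1\epsilon,\ \kappa_1\ln^2(e+\kappa_1)\ln\frac1\epsilon\Big\}\Big)\ \text{rounds}.$$

**Remark 3.** The Euclidean condition number can exceed $\kappa_1$ by a factor of order $d$. Take the block-diagonal game made of two copies of Matching Pennies, and replace each action of the first copy by $m$ duplicates. The payoff is $b_1(x)b_1(y)+b_2(x)b_2(y)$, where $b_k$ is the heads-minus-tails mass in copy $k$. Hence $\mathcal E=\max_k|b_k(x)|+\max_k|b_k(y)|$, and $\kappa_1\le2$.

In the Euclidean norm, $L=2m$. A pure action of the second copy, played against an equilibrium strategy, has residual at most $\sqrt2$ and distance at least $1/\sqrt2$ from $\Pi_*$. So (4) requires $\kappa\ge m$ in that norm.

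**Remark 4.** Bilinearity is not needed for the uniform rate. Take a convex-concave game on two simplices whose gradients are bounded by $1$ and are $1$-Lipschitz from $\ell_1$ to $\ell_\infty$. In the norm (5), the quantities $L$, $D$ and $r(\pi_0)$ are all $O(1)$. Theorem 2 therefore gives $\mathcal E(\pi_t)=O(\ln d/t)$ at every round.

### 3.3 Optimality of the Linear Rate

Call a learning rule for $2\times2$ games **smooth** if each $\pi^i_t$ is a fixed function of $Q^i(\pi_0),\dots,Q^i(\pi_{t-1})$ that returns the uniform strategy at the all-zero history and is differentiable there. Memory and dependence on $t$ are unrestricted.

From the uniform start, this class contains OGDA, OMWU, extragradient, and their averaged and anchored versions. It contains entropic RegFTRL with any prescribed schedule of weights and reference resets. It also contains Algorithm 1, whose updates with two actions are affine near the zero history.

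**Theorem 4.** *Let $\gamma:[2,\infty)\to[0,\infty)$ be nonincreasing and $K:[2,\infty)\to[1,\infty)$ nondecreasing. Suppose a smooth rule satisfies*

$$\mathcal E(\pi_t)\le K(\kappa)\,\|Q(\pi_0)\|_\infty\,e^{-\gamma(\kappa)t}$$

*for all $t\ge1$, all $\kappa\ge2$, and all $2\times2$ games with entries in $[-1,1]$ and $\kappa_1\le\kappa$. Then $\int_2^\infty\gamma(\kappa)\,d\kappa\le4$.*

**Remark 5.** Conversely, Theorem 3 attains every positive, nonincreasing, integrable $\gamma$ up to a constant factor on these games: extend $\gamma$ by a constant on $(0,2)$ and normalize. Thus an exponent of order $1/(\kappa\ln^{1+\delta}\kappa)$ is attainable for every $\delta>0$, while $1/(\kappa\ln\kappa)$ is not. The lower bound concerns guarantees proportional to the initial payoff vector. It does not cover nonsmooth rules such as adaptive restarts.

## 4 Implementation

The theorems count rounds of play and assume that (2) is solved exactly. In an NFG, the optimality conditions give

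$$\pi_{t+1}^i(a)=\max\big\{0,\ \mu^i(a)+\theta_1\,(Q^i(\pi_t)(a)-\theta_2)^{q-1}\big\},$$

so only two scalars have to be found.

In an EFG, the pure strategies need not be listed. The sum in (5) is $q!$ times the coefficient of $z^q$ in $\sum_ve^{z\langle\xi,v\rangle}$. As in Farina et al. (2022), this series is computed by the tree recursion

$$G_I(z)=\sum_{a\in\mathcal A(I)}e^{z\xi(I,a)}\prod_{I'\text{ child of }(I,a)}G_{I'}(z),$$

truncated at degree $q$. Thus $h$ and $\nabla h$ can be evaluated with polynomially many arithmetic operations. Update (2) equals $\mu^i-\nabla h(\zeta)/\tau$, where $\zeta$ minimizes the convex function

$$h(\zeta)/\tau-\langle\zeta,\mu^i\rangle+\max_{p\in\Pi^i}\langle\zeta+Q^i(\pi_t),p\rangle.$$

## 5 Conclusion

A squared-norm penalty with a scheduled reference gives linear last-iterate convergence to an exact equilibrium, together with an $O(\ln d/t)$ bound in every round. Its dependence on the condition number is optimal among smooth rules. The results use exact payoff vectors and, in EFGs, the sequence form. They make no claim about sampled feedback or about the behavior-form actor-critic algorithm of the RegFTRL paper.

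## References

- *Regularization is Enough for Last-Iterate Convergence in Zero-Sum Games.* Manuscript.
- *Optimistic Multiplicative Weights in Zero-Sum Games: Linear Convergence and Sharp Optimism Thresholds.* arXiv:2612.48891.
- Abe, Ariu, Sakamoto, Iwasaki (2024). Adaptively perturbed mirror descent for learning in games. *ICML*.
- Abe, Sakamoto, Ariu, Iwasaki (2025). Boosting perturbed gradient ascent for last-iterate convergence in games. *ICLR*.
- Applegate, Hinder, Lu, Lubin (2023). Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*
- Azizian, Scieur, Mitliagkas, Lacoste-Julien, Gidel (2020). Accelerating smooth games by manipulating spectral shapes. *AISTATS*.
- Ball, Carlen, Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Brezis, Crandall, Pazy (1970). Perturbations of nonlinear maximal monotone sets in Banach space. *Comm. Pure Appl. Math.*
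- Cai, Oikonomou, Zheng (2022). Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*.
- Cai, Zheng (2023). Doubly optimal no-regret learning in monotone games. *ICML*.
- Cai, Farina, Grand-Clément, Kroer, Lee, Luo, Zheng (2024). Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*.
- Cai, Luo, Wei, Zheng (2025). From average-iterate to last-iterate convergence in games: a reduction and its applications. *NeurIPS*.
- Cen, Wei, Chi (2021). Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*.
- Fan, Kroer, Farina (2024). On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*.
- Farina, Lee, Luo, Kroer (2022). Kernelized multiplicative weights for 0/1-polyhedral games. *ICML*.
- Gilpin, Peña, Sandholm (2012). First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Math. Program.*
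- Halpern (1967). Fixed points of nonexpanding maps. *Bull. AMS*.
- Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.
- Lu, Yang (2024). Restarted Halpern PDHG for linear programming. Preprint.
- Luby, Sinclair, Zuckerman (1993). Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Pérolat et al. (2021). From Poincaré recurrence to convergence in imperfect information games. *ICML*.
- Sokota et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*.
- Wei, Lee, Zhang, Luo (2021). Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*.
- Yoon, Ryu (2021). Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*.

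## A Technical Proofs

### A.1 Monotone Games

Put $F=-Q$ and $\eta=1/\tau=1/(2\beta L)$. The operators $F$, $\mathcal N$ and $F+\mathcal N$ are monotone. The map $\nabla h$ is odd and homogeneous of degree one, and

$$\|\nabla h(\zeta)\|=\|\zeta\|_*,\qquad\langle\zeta,\nabla h(\zeta)\rangle=2h(\zeta),\qquad D_h(\xi,\zeta)\ge\frac1{2\beta}\|\nabla h(\xi)-\nabla h(\zeta)\|^2.\tag{6}$$

The identities hold for any differentiable half-squared norm. For the inequality, minimize over $u$ in

$$0\le D_h(\xi+u,\zeta)\le D_h(\xi,\zeta)+\langle u,\nabla h(\xi)-\nabla h(\zeta)\rangle+\tfrac\beta2\|u\|_*^2.$$

Let $T_\mu:\Pi\to\Pi$ denote the joint update (2).

**Lemma 1.** *For each $x\in\Pi$ there is $n\in\mathcal N(T_\mu x)$ with $T_\mu x=\mu-\eta\nabla h(F(x)+n)$. Moreover, $T_\mu$ is $\frac12$-Lipschitz.*

*Proof.* The point $p=T_\mu x$ minimizes $\langle F(x),p\rangle+\frac\tau2\|p-\mu\|^2$ over $\Pi$. So for some $n\in\mathcal N(p)$, the vector $-\eta(F(x)+n)$ is a subgradient of $\frac12\|\cdot\|^2$ at $p-\mu$. This function has conjugate $h$, which gives the formula.

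Put $\zeta=F(x)+n$, and define $p',n',\zeta'$ likewise from $x'$. Apply the inequality in (6) in both orders, and then the monotonicity of $\mathcal N$:

$$\frac{\|p-p'\|^2}{\eta\beta}\le-\langle\zeta-\zeta',p-p'\rangle\le-\langle F(x)-F(x'),p-p'\rangle\le L\|x-x'\|\,\|p-p'\|.$$

Since $\eta\beta L=\frac12$, the claim follows. ∎

Fix an anchor $\nu$ and $\alpha\in(0,\frac12]$. Put $s=\eta/\alpha$ and

$$\Phi(x,\xi)=s\,h(\xi)+\langle\xi,x-\nu\rangle.$$

**Lemma 2** (One block). *Let $x\in\Pi$, $\xi\in F(x)+\mathcal N(x)$ and $\mu=(1-\alpha)x+\alpha\nu$. Let $x'=T_\mu^\ell x$ with $\ell\ge2$. Then there are $\xi'\in F(x')+\mathcal N(x')$ and $\zeta$ such that*

$$x'-\nu=(1-\alpha)(x-\nu)-\eta\nabla h(\zeta),\qquad\Phi(x',\xi')\le(1-\alpha)\Phi(x,\xi)-\eta h(\zeta).$$

*Proof.* Write $x^{(i)}=T_\mu^ix$, $\tilde x=x^{(1)}$, $z=x-\nu$ and $\xi=F(x)+n$. Lemma 1 gives $\tilde n\in\mathcal N(\tilde x)$ and $n'\in\mathcal N(x')$ such that, with $\tilde\zeta=F(x)+\tilde n$ and $\zeta=F(x^{(\ell-1)})+n'$,

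$$\tilde x-x=-\alpha z-\eta\nabla h(\tilde\zeta),\qquad x'-x=-\alpha z-\eta\nabla h(\zeta).\tag{7}$$

The second equation is the first claim. Set

$$\xi'=F(x')+n',\qquad D_-=D_h(\xi',\zeta),\qquad D_+=D_h(\tilde\zeta,\zeta).$$

*Step 1: $D_-\le D_+/4$.* Let $\delta_i=\|x^{(i+1)}-x^{(i)}\|$. Lemma 1 gives $\delta_i-\delta_{i+1}\ge\delta_{i+1}$, so

$$\|x'-\tilde x\|\ge\delta_1-\sum_{i=2}^{\ell-1}\delta_i\ge\delta_{\ell-1}.$$

Assumptions 1 and 2 give $D_-\le\frac12\beta L^2\delta_{\ell-1}^2$. By (6) and (7),

$$D_+\ge\frac{\|x'-\tilde x\|^2}{2\beta\eta^2}\ge2\beta L^2\delta_{\ell-1}^2.$$

*Step 2: monotonicity.* Expanding the definitions gives

$$\langle\xi'-\tilde\zeta,x'-x\rangle+\langle\tilde\zeta-\xi,\tilde x-x\rangle=\langle F(x')-F(x),x'-x\rangle+\langle n',x'-x\rangle+\langle\tilde n,\tilde x-x'\rangle+\langle n,x-\tilde x\rangle.$$

All four terms on the right are nonnegative. Substitute (7) on the left and divide by $\alpha$:

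$$\langle\xi'-\xi,z\rangle\le-s\big[\langle\xi'-\tilde\zeta,\nabla h(\zeta)\rangle+\langle\tilde\zeta-\xi,\nabla h(\tilde\zeta)\rangle\big].$$

The first term in brackets equals $h(\xi')-h(\tilde\zeta)-D_-+D_+$. By convexity, the second is at least $h(\tilde\zeta)-h(\xi)$. Hence

$$\langle\xi',z\rangle\le\Phi(x,\xi)-s\,h(\xi')+s(D_--D_+).\tag{8}$$

*Step 3: combination.* By (6), $\langle\xi',\nabla h(\zeta)\rangle=h(\xi')+h(\zeta)-D_-$. Using (8) and $(1-\alpha)s+\eta=s$, we obtain

$$\begin{aligned}\Phi(x',\xi')&=s\,h(\xi')+(1-\alpha)\langle\xi',z\rangle-\eta\big[h(\xi')+h(\zeta)-D_-\big]\\&\le(1-\alpha)\Phi(x,\xi)-\eta h(\zeta)+s\big[D_--(1-\alpha)D_+\big].\end{aligned}$$

The last bracket is nonpositive by Step 1. ∎

**Proof of Theorem 1.** Let $\alpha=2^{-j}$ and $r_0=r(\nu)$. Choose $\xi_0\in F(\nu)+\mathcal N(\nu)$ of norm $r_0$. Let $x_k$ be the iterate after $k$ blocks, and put $z_k=x_k-\nu$.

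Apply Lemma 2 to successive blocks to obtain $\xi_k$ and $\zeta_k$. Fix $k\ge1$, and put $\rho=(1-\alpha)^k$ and $\omega_l=\eta(1-\alpha)^{k-l}$. Then

$$z_k=-\sum_{l=1}^k\omega_l\nabla h(\zeta_l),\qquad\Phi(x_k,\xi_k)+\sum_{l=1}^k\omega_lh(\zeta_l)\le\frac{\rho s}2r_0^2.$$

Since $\sum_l\omega_l=s(1-\rho)$, the triangle inequality, Cauchy–Schwarz and (6) give

$$\|z_k\|^2\le2s(1-\rho)\sum_l\omega_lh(\zeta_l).$$

Therefore

$$\frac s2\|\xi_k\|_*^2+\langle\xi_k,z_k\rangle+\frac{\|z_k\|^2}{2s(1-\rho)}\le\frac{\rho s}2r_0^2.\tag{9}$$

*Part 1.* Monotonicity of $F+\mathcal N$ between $x_k$ and $\nu$ gives

$$\langle\xi_k,z_k\rangle\ge\langle\xi_0,z_k\rangle\ge-r_0\|z_k\|\ge-\frac{s(1-\rho)}2r_0^2-\frac{\|z_k\|^2}{2s(1-\rho)}.$$

Inserting this in (9) yields $\|\xi_k\|_*\le r_0$ for every $k$.

*Part 2.* Let $\pi_*$ be an equilibrium nearest to $\nu$, at distance $R$. Since $0\in F(\pi_*)+\mathcal N(\pi_*)$, monotonicity gives

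$$\langle\xi_k,z_k\rangle\ge\langle\xi_k,\pi_*-\nu\rangle\ge-R\|\xi_k\|_*.$$

By (9), $\|\xi_k\|_*^2\le(2R/s)\|\xi_k\|_*+\rho r_0^2$. Hence $\|\xi_k\|_*\le2R/s+\sqrt\rho\,r_0$. Here $2/s=4\beta L2^{-j}$, and at $k=3\cdot2^j$ we have $\rho\le e^{-3}<1/16$.

*Part 3.* Lemma 2 allows any $\ell\ge2$. So the proof of Part 1 also applies when the last block is stopped after two or more steps, and all those iterates have residual at most $r_0$. It remains to treat the first step of a block, from $x_k$ to $\tilde x$.

Inequality (9) and $\langle\xi_k,z_k\rangle\ge-r_0\|z_k\|$ imply $\|z_k\|^2-2sr_0\|z_k\|\le s^2r_0^2$. Thus $\alpha\|z_k\|\le3\eta r_0$, which also holds for $k=0$.

Let $\tilde\zeta$ be as in (7), and put $b=\|\tilde\zeta\|_*$. Monotonicity of $\mathcal N$ gives $\langle\tilde\zeta-\xi_k,\tilde x-x_k\rangle\ge0$. By (7),

$$\eta(b^2-r_0b)\le\eta\langle\tilde\zeta-\xi_k,\nabla h(\tilde\zeta)\rangle\le-\alpha\langle\tilde\zeta-\xi_k,z_k\rangle\le3\eta r_0(b+r_0).$$

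So $b\le5r_0$, and (7) gives $\|\tilde x-x_k\|\le8\eta r_0$. Consequently,

$$r(\tilde x)\le b+L\|\tilde x-x_k\|\le9r_0.$$

The later steps of the block are no longer than the first, by Lemma 1. ∎

**Proof of Theorem 2.** The intervals defining the $w_j$ have disjoint interiors, so $\sum_jw_j\le1$. Put $T=t/(9N)$. The epochs with key at most $T$ have total length at most

$$\sum_{j:\,2^j\le T}3N2^j\Big(1+\frac{w_jT}{2^j}\Big)\le3N(2T+T)=t.$$

Let $\nu_t$ be the anchor of the epoch containing the update from $\pi_t$ to $\pi_{t+1}$. All epochs with key at most $T$ precede that epoch. By Theorem 1, the anchor residuals are nonincreasing and $r(\pi_t)\le9r(\nu_t)$.

*Uniform rate.* The first epoch of level $j$ has key $2^j$, so these first epochs occur in order of level. Let $R_j$ be the residual at the end of the first epoch of level $j$, and let $R_0=r(\pi_0)$. Theorem 1 gives $R_j\le\frac14R_{j-1}+4\beta LD2^{-j}$. By induction,

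$$R_j\le2^{-j}(R_0+8\beta LD).$$

If $T\ge2$, take $j=\lfloor\log_2T\rfloor$ to get $r(\nu_t)\le2(R_0+8\beta LD)/T$. If $T<2$, the same bound follows from $r(\nu_t)\le R_0$. Multiplying by $9$ proves the claim.

*Linear rate.* Choose $j$ with $16\beta\kappa\le2^j<32\beta\kappa$. By (4) and Theorem 1, each epoch of this level at least halves the residual. Since $\gamma$ is nonincreasing, $w_j\ge2^j\gamma(\kappa)/(64\beta)$. The number of level-$j$ epochs with key at most $T$ is therefore at least

$$\frac{w_jT}{2^j}-w_j\ge\frac{\gamma(\kappa)\,t}{576N\beta}-1.$$

As $576/\ln2<900$,

$$r(\nu_t)\le2R_0\exp\Big(-\frac{\gamma(\kappa)t}{900N\beta}\Big),$$

which gives the residual bound.

Finally, the step lengths $\|\pi_{t+1}-\pi_t\|\le8r(\nu_t)/\tau$ are bounded by a geometric sequence with this exponent. So $\pi_t$ converges with the same exponent. The limit is a Nash equilibrium by (1) and continuity. ∎

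### A.2 NFGs and EFGs

**Proof of Theorem 3.** Hoffman's theorem (1952) states that the distance to a nonempty polyhedron, given by a fixed finite system of linear inequalities, is at most a constant times the largest violation.

The set $\Pi_*$ is defined by the constraints of $\Pi$ together with

$$v^\top A\pi^2-(\pi^1)^\top Au\le0\qquad(v\in\mathcal V^1,\ u\in\mathcal V^2).$$

For $\pi\in\Pi$, the largest violation is $\mathcal E(\pi)$. Hence $\kappa_1<\infty$.

For $q\ge2$, the Bregman divergence of $\frac12\|\cdot\|_{\ell_q}^2$ is at most $\frac{q-1}2$ times the squared $\ell_q$ distance (Ball et al., 1994). Compose with the linear map $\xi\mapsto(\langle\xi,v\rangle)_v$ and sum over the players. This proves Assumption 2 with $\beta=q-1=O(\ln d)$.

Since $d^{1/q}\le e$, each player's norms satisfy $\|x\|\le\|x\|_1\le e\|x\|$. For $y$ in the span of $\mathcal V^2$,

$$\|Ay\|_*\le e\max_{v\in\mathcal V^1}|v^\top Ay|\le e\|y\|_1\le e^2\|y\|,$$

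and the same holds for $A^\top$. The zero-sum structure gives $\langle Q(\pi)-Q(\pi'),\pi-\pi'\rangle=0$. So Assumption 1 holds with $L=e^2$.

Every pure strategy has norm at most $1$, so $D\le2\sqrt2$. Also $r(\pi_0)\le\sqrt2\,e\,\|Q(\pi_0)\|_\infty\le\sqrt2\,e$. By (1),

$$L\operatorname{dist}(\pi,\Pi_*)\le e^2\kappa_1\mathcal E(\pi)\le21\kappa_1r(\pi).$$

Thus (4) holds with $\kappa=21\kappa_1$, where the rescaled profile takes the value $\gamma(\kappa_1)/21$. Theorem 2 and (1) finish the proof. ∎

### A.3 Optimality of the Linear Rate

**Lemma 3.** *Let $0<\sigma_0<1$ and $K\ge1$, and let $\phi\ge0$ be measurable. Suppose a polynomial $S$ of degree at most $n$ satisfies $S(0)=1$ and $|S(\sigma^2)|\le Ke^{-\phi(\sigma)}$ for $\sigma_0<\sigma<1$. Then*

$$\frac{\sigma_0}2\int_{\sigma_0}^1\frac{\phi(\sigma)}{\sigma^2}\,d\sigma\le\ln K+n\ln\frac{1+\sigma_0}{1-\sigma_0}.$$

*Proof.* Define

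$$W(z)=\frac{1+\sigma_0^2}2+\frac{1-\sigma_0^2}4\Big(z+\frac1z\Big),\qquad f(z)=z^nS(W(z)),\qquad z_0=-\frac{1-\sigma_0}{1+\sigma_0}.$$

Then $f$ is a polynomial. Since $W(z_0)=0$, we have $|f(z_0)|=|z_0|^n$.

On the unit circle, $W$ takes values in $[\sigma_0^2,1]$, and the Poisson kernel at $z_0$ is

$$\frac{1-z_0^2}{|z-z_0|^2}=\frac{\sigma_0}{W(z)}.$$

Let $z$ be uniform on the circle and put $\sigma=\sqrt{W(z)}$. The kernel has mean one and $\ln|f|$ is subharmonic, so

$$n\ln|z_0|\le\mathbb E\Big[\frac{\sigma_0}{\sigma^2}\ln|S(\sigma^2)|\Big]\le\ln K-\mathbb E\Big[\frac{\sigma_0\,\phi(\sigma)}{\sigma^2}\Big].$$

The variable $W(z)$ has the arcsine law on $[\sigma_0^2,1]$. Hence $\sigma$ has density

$$\frac{1}{\arcsin 1}\cdot\frac{\sigma}{\sqrt{(\sigma^2-\sigma_0^2)(1-\sigma^2)}}\ge\frac12$$

on $(\sigma_0,1)$. The claim follows. ∎

**Proof of Theorem 4.** Let $\mathbf e=(1,-1)^\top$ and $\mathbf 1=(1,1)^\top$. For $\sigma\in(0,1)$ and $|\delta|\le\min\{\sigma/2,1-\sigma\}$, consider

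$$A=\sigma\,\mathbf e\mathbf e^\top+\delta\,\mathbf e\mathbf 1^\top.$$

With $u=\langle\mathbf e,\pi^1\rangle$ and $v=\langle\mathbf e,\pi^2\rangle$, we have

$$Q^1=(\sigma v+\delta)\mathbf e,\qquad Q^2=-u(\sigma\mathbf e+\delta\mathbf 1),\qquad\mathcal E=|\sigma v+\delta|+\sigma|u|-\delta u.$$

The unique equilibrium is $u=0$, $v=-\delta/\sigma$. The $\ell_1$ distance to it is $|u|+|v+\delta/\sigma|\le(2/\sigma)\mathcal E$, so $\kappa_1\le2/\sigma$. A smooth rule starts at the uniform profile, where $\|Q(\pi_0)\|_\infty=|\delta|$.

At $\delta=0$, the play stays uniform and every payoff vector is zero. Let a dot denote the derivative in $\delta$ at $0$, and put $P_t=1+\sigma\dot v_t$. Then $\dot Q^1(\pi_t)=P_t\mathbf e$ and $\dot Q^2(\pi_t)=-\sigma\dot u_t\mathbf e$. By induction and the chain rule, these derivatives exist and

$$\dot u_t=\sum_{l<t}a_{t,l}P_l,\qquad\dot v_t=-\sigma\sum_{l<t}b_{t,l}\dot u_l.$$

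The coefficients are derivatives of the rule at the zero history, so they do not depend on $\sigma$. Consequently,

$$P_t=1-\sigma^2\sum_{k<l<t}b_{t,l}\,a_{l,k}\,P_k.$$

By induction, $P_t=S_t(\sigma^2)$ for a polynomial $S_t$ of degree at most $\lfloor t/2\rfloor$ with $S_t(0)=1$.

We have $\mathcal E(\pi_t)\ge|\sigma v_t+\delta|$. Divide the assumed guarantee by $|\delta|$ and let $\delta\to0$:

$$|S_t(\sigma^2)|\le K(2/\sigma)\,e^{-\gamma(2/\sigma)t}.$$

Apply Lemma 3 with $K=K(2/\sigma_0)$ and $\phi(\sigma)=t\gamma(2/\sigma)$. Divide by $t$ and let $t\to\infty$:

$$\int_{\sigma_0}^1\frac{\gamma(2/\sigma)}{\sigma^2}\,d\sigma\le\frac1{\sigma_0}\ln\frac{1+\sigma_0}{1-\sigma_0}.$$

The left side equals $\frac12\int_2^{2/\sigma_0}\gamma(\kappa)\,d\kappa$. The right side tends to $2$ as $\sigma_0\to0$. Hence $\int_2^\infty\gamma(\kappa)\,d\kappa\le4$. ∎
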